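# Doubly Robust Simultaneous Inference for Treatment Effects on the Treated: Sharp Efficiency Bounds and Valid Pretesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust confidence intervals for average treatment effects on the treated (ATT) are usually longer than those of an oracle who knows which working model is correct. We determine how much of this loss is unavoidable when many subgroup effects must be covered simultaneously. The setting has bounded data, working models of fixed dimension, nondegenerate variances, and $d\to\infty$ disjoint subgroups of comparable size, with $d^2\le n$.

We construct a band whose asymptotic coverage is uniform over the union of the two models, and we bound its lengths in closed form under each model. The bounds are first-order optimal near laws at which both models and a working effect modifier are correct. They equal the oracle lengths whenever the doubly robust variance is at most $8-4\sqrt2$ times the oracle variance. For all but a vanishing fraction of the intervals, a ratio of 3 suffices. If the ratios stay uniformly below 2, the oracle band itself can be reported after a specification test, with no adjustment. This is impossible if, at a law satisfying both models, a positive fraction of the ratios stay uniformly above 2.

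**Key words and phrases.** Average treatment effect on the treated; Double robustness; Higher criticism; Honest confidence band; Pretest; Semiparametric efficiency.

## 1 Introduction

Evaluations of a program often report its effect on participants separately for many sites, cohorts or demographic groups. Comparing these effects requires intervals that cover all of them at once. With observational data, such intervals are commonly centered at augmented inverse probability weighted (AIPW) estimators. These are doubly robust: they remain valid if either a propensity score (PS) model or an outcome regression (OR) model is correct. See Lee et al. (2017) for bands of this kind.

For the ATT, each working model carries information about the target (Hahn 1998). Shu & Tan (2018) made the resulting conflict explicit. Their doubly robust estimators attain the nonparametric efficiency bound, while their estimator attaining the smaller bound of the PS model is generally not doubly robust. Following Tan (2006, 2010) and Cao et al. (2009), they reduced the variance when only the PS model is correct. They left open the case where only the OR model is correct, later treated by Lyu & Liu (2023), and proposed studying effects in subpopulations. These improved estimators all return to the nonparametric bound when both models hold.

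One could instead test a working model and use its efficient estimator if the test accepts. In fixed dimension this generally destroys uniform coverage, because violations too small to detect are large enough to matter (Leeb & Pötscher 2005; Guggenberger 2010). Armstrong & Kolesár (2018) give related limits on adaptive intervals.

We show that simultaneous inference behaves differently. There are three findings, all for a growing number of disjoint subgroups under the conditions of Section 2.

First, doubly robust simultaneous intervals have their own efficiency bound, which lies below the nonparametric one whenever the working model is informative. We derive it in closed form near laws at which both models and a working effect modifier are correct (Proposition 1).

Second, pretesting has a sharp threshold. It preserves uniform coverage when the AIPW variance stays below twice the oracle variance. When the ratio stays above two, no band that agrees with the oracle band under the tested model can be valid (Proposition 2).

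Third, a single band attains the bounds under both models (Proposition 3). Its worst-case length over the two models is that of the less efficient oracle. Near the laws just described, this improves on AIPW exactly when the propensity score is not ancillary (Corollary 1).

## 2 Setup

There are $d$ disjoint subgroups, with sizes $n_1,\ldots,n_d$ treated as fixed and summing to $n$. All observations are independent. In subgroup $k$, the outcome, binary treatment and covariates $(Y,T,X)$ have law $P_k$, and $X$ includes the subgroup label. Write $P=(P_1,\ldots,P_d)$, and let $E_k$ and $\tilde E_k$ denote the expectation and sample average in subgroup $k$.

Let $\pi(X)=P(T=1\mid X)$ and $m_t(X)=E(Y\mid T=t,X)$. The targets are
$$\theta_k=E_k\{Y-m_0(X)\mid T=1\},\qquad k=1,\ldots,d,$$
which are the subgroup ATTs under unconfoundedness for controls.

The working models are
$$\pi(X;\gamma)=\operatorname{expit}\{\gamma^\top f(X)\},\qquad m_t(X;\beta_t)=\Psi\{\beta_t^\top g_t(X)\}.$$
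The vectors $f,g_0,g_1$ have fixed length, and $\Psi$ has a continuous positive derivative. *Model 1* states that the PS model is correct. *Model 2* states that the OR model is correct for $t=0$. Neither restricts the outcomes of the treated.

We estimate $\eta=(\gamma,\beta_0,\beta_1)$ by setting the pooled averages of $\{T-\pi(X;\gamma)\}f(X)$ and $1\{T=t\}\{Y-m_t(X;\beta_t)\}g_t(X)$ to zero. Let $\eta^*$ solve the expected equations. Hats and stars on working functions indicate evaluation at $\hat\eta$ and $\eta^*$. The AIPW estimator and its influence function are
$$\hat\theta_k=\frac{1}{\tilde E_kT}\,\tilde E_k\Big\{\frac{T-\hat\pi}{1-\hat\pi}(Y-\hat m_0)\Big\},\qquad 
\varphi=\frac1{q_k}\Big\{\frac{T-\pi^*}{1-\pi^*}(Y-m_0^*)-T\theta_k\Big\},$$
where $q_k=E_kT$. Under either model, $E_k\varphi=0$.

Let $\Delta(X)$ be a working effect modifier, either $m_1^*-m_0^*$ or a prespecified bounded covariate. Define the control variates
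$$\xi_1=(T-\pi^*)\{\Delta-E_k(\Delta\mid T=1)\},\qquad \xi_2=\frac{(1-T)\pi^*}{1-\pi^*}(Y-m_0^*).$$
Under model $j$, $E_k\xi_j=0$ for every $k$.

The following conditions are assumed throughout, for a fixed constant $C$.

* **(C1)** $d\to\infty$, $d^2\le n$, and the ratios $n_kd/n$ are bounded away from zero and infinity.
* **(C2)** $|Y|,|f|,|g_0|,|g_1|\le C$, $\pi(X)<1$, and $q_k\ge1/C$ for all $k$.
* **(C3)** $\eta^*$ exists and $|\eta^*|\le C$. The pooled expectations of $ff^\top$ and $1\{T=t\}g_tg_t^\top$ have eigenvalues at least $1/C$.
* **(C4)** In each subgroup, the covariance matrix of $(\varphi,\xi_1,\xi_2)$ has eigenvalues at least $1/C$.

Let $\mathcal P_j$ be the set of laws satisfying (C2)–(C4) and model $j$, and let $\mathcal P=\mathcal P_1\cup\mathcal P_2$. No smoothness is imposed on the function that is misspecified.

A *band* is a collection of random intervals $I_1,\ldots,I_d$. Fix $\alpha\in(0,1)$. A band is *honest* on a class $\mathcal Q$ if
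$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal Q}P(\theta_k\in I_k\text{ for all }k)\ge1-\alpha.$$
We measure its size by the standardized half-lengths
$$R_k=\frac{\sqrt{n_k}\,\operatorname{length}(I_k)}{2\lambda},\qquad \lambda=\sqrt{2\log d}.$$

## 3 Efficiency bounds for simultaneous inference

We omit the subscript $k$ when there is no ambiguity. For $j=1,2$, put
$$V=\operatorname{var}_k\varphi,\quad s_j^2=\operatorname{var}_k\xi_j,\quad \sigma_j=\frac{\operatorname{cov}_k(\varphi,\xi_j)}{s_j},\quad \tau_j=\sigma_j^2,\quad V_j=V-\tau_j.$$
Let $\tau_0=(V-\tau_1-\tau_2)_+$, $\sigma_0=\sqrt{\tau_0}$ and $\sigma=(\sigma_0,\sigma_1,\sigma_2)^\top$. Hats on these quantities denote plug-in estimates within the subgroup.

As in Shu & Tan (2018), regression on a control variate reduces the variance. Define
$$U_j=\sqrt{n_k}\,\tilde E_k\hat\xi_j/\hat s_j,\qquad \hat\theta_{jk}=\hat\theta_k-\hat\sigma_jU_j/\sqrt{n_k}.$$
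Let $\bar\Phi$ be the standard normal upper tail, and let $c$ solve $\{1-2\bar\Phi(c)\}^d=1-\alpha$, so that $c/\lambda\to1$. The *oracle band* $B_j$ consists of the intervals
$$\hat\theta_{jk}\pm c\,(\hat V_{jk}/n_k)^{1/2}.$$
It is honest on $\mathcal P_j$ and has $R_k\approx\sqrt{V_{jk}}$. The AIPW band has $R_k\approx\sqrt{V_k}$.

As with local efficiency, we assess optimality where the working specifications are right. A *reference law* is a sequence $P^\circ$ satisfying both models, conditions (C2)–(C4) with $C/2$ in place of $C$, and the following:

* **(E)** Within each subgroup, $m_1-m_0$ is an affine function of $\Delta$.

For example, (E) holds if $\Delta=m_1^*-m_0^*$ and the OR model is correct in both arms. At a reference law, $V=\tau_0+\tau_1+\tau_2$. The quantities $V$ and $V_1$ are then Hahn's bounds with unknown and known propensity score, and $V_2$ is the variance of the OR estimator with $m_0$ known. Estimating $\eta$ adds nothing to these variances, because all subgroups share it.

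Define
$$H(\tau_0,\tau)=\begin{cases}\dfrac{\sqrt{\tau_0}+\sqrt{2\tau_0+\tau}}{\sqrt8},&\tau\le2\tau_0,\\[2ex] \dfrac{\tau_0+\tau}{2\sqrt\tau},&\tau>2\tau_0,\end{cases}$$
and
$$W_j=\max\big\{\sqrt{V_j},\,H(\tau_0,\tau_j)\big\},\qquad A_j=\max\big\{\sqrt{V_j},\,\sqrt{\tau_0/2+\tau_j/4}\big\}.\tag{1}$$

Let $\mathcal N$ be the set of laws in $\mathcal P$ with $\max_k\|dP_k/dP_k^\circ-1\|_\infty\le d^{-1/4}$. On $\mathcal N$, the quantities in (1) differ from their values at $P^\circ$ by $o(1)$.

**Proposition 1.** *Assume (C1)–(C4). Let $P^\circ$ be a reference law, $j\in\{1,2\}$ and $\epsilon\in(0,1)$. There is $b>0$ such that every band that is honest on $\mathcal N$ satisfies*

*(i)* $\displaystyle\liminf_n\sup_{P\in\mathcal N\cap\mathcal P_j}P\{R_k>(1-\epsilon)W_{jk}\text{ for some }k\}\ge1-\alpha;$

*(ii)* $\displaystyle\liminf_n\sup_{P\in\mathcal N\cap\mathcal P_j}P\{R_k>(1-\epsilon)A_{jk}\text{ for at least }bd\text{ values of }k\}\ge1-\alpha.$

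Thus $W_j$ limits what can be promised for every interval, and $A_j$ limits what can be promised for almost every interval. In each maximum in (1), the second term comes from laws that satisfy the other model and violate model $j$ in too few subgroups to be detected.

## 4 Improved inference

### 4.1 Pretest bands

Put $\rho_{1k}=E_k(T-\pi^*)$ and $\rho_{2k}=\operatorname{cov}_k(\xi_1,\xi_2)$. Under model $j$, $\rho_{jk}=0$. We say that *test $j$ accepts* if
$$\max_k|U_{jk}|\le\lambda,\qquad \max_k|\hat\rho_{jk}|\le\lambda^2d^{-1/2},$$
and
$$\#\{k:|U_{jk}|>s\}\le2d\bar\Phi(s)+\lambda^6\{d\bar\Phi(s)\}^{1/2},\qquad s=1,\ldots,\lceil\lambda\rceil.\tag{2}$$
Condition (2) is a conservative form of higher criticism (Donoho & Jin 2004). The powers of $\lambda$ are chosen to keep the proofs short.

The *pretest band* for model $j$ is $B_j$ if test $j$ accepts. Otherwise it consists of the AIPW intervals $\hat\theta_k\pm\lambda(\hat V_k/n_k)^{1/2}$.

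**Proposition 2.** *Assume (C1)–(C4), and fix $j\in\{1,2\}$ and $\epsilon\in(0,1)$.*

*(i) The pretest band equals $B_j$ with probability tending to one, uniformly on $\mathcal P_j$. It is honest on $\{P\in\mathcal P:\max_kV_k/V_{jk}\le2-\epsilon\}$.*

*(ii) Let $P^\circ$ satisfy both models and (C2)–(C4) with $C/2$, and suppose that $V_k/V_{jk}\ge2+\epsilon$ in at least $\epsilon d$ subgroups. If a band equals $B_j$ with $P^\circ$-probability tending to one, then its smallest coverage probability over $\mathcal N$ tends to zero.*

The threshold has a simple explanation. In a few subgroups, a standardized bias of nearly $\lambda\sqrt{\tau_j}$ can escape detection. But multiplicity has already enlarged the standardized half-length to about $\lambda\sqrt{V_j}$, and in those few subgroups sampling error uses little of it. The interval therefore absorbs the bias when $\tau_j<V_j$, that is, when $V<2V_j$.

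### 4.2 Efficient bands

To go beyond the threshold, an interval must move toward the biases that remain plausible. Define $r(0)=1$ and
$$r(x)=\begin{cases}(1/2-x^2)^{1/2},&0<x\le1/2,\\ 1-x,&1/2<x\le1.\end{cases}$$
This is a reparametrization of the detection boundary of Ingster (1997): about $d^{\,r(x)^2}$ normal means of size $x\lambda$ can go unnoticed among $d$. Among that many subgroups, the largest sampling error is only about $r(x)\lambda$. Large biases and large sampling errors therefore do not occur together.

Let $\varepsilon_d=\lambda^{-1/5}$ and $u_k=(0,U_{1k},U_{2k})^\top/\lambda$. For $v=(v_0,v_1,v_2)^\top$, write $x(v)=|v_1|+|v_2|$, and set
$$K_k=\big\{v:\ v_1v_2=0,\ \ x(v)\le1,\ \ |v-u_k|\le r\{x(v)\}+\varepsilon_d\big\}.$$
The restriction $v_1v_2=0$ expresses that one of the two models is correct. The *recentered interval* is
$$\hat\theta_k-\frac{\hat\sigma_1U_1+\hat\sigma_2U_2}{\sqrt{n_k}}+\frac{\lambda}{\sqrt{n_k}}\Big[\inf_{v\in K_k}\hat\sigma^\top v-\varepsilon_d|\hat\sigma|,\ \ \sup_{v\in K_k}\hat\sigma^\top v+\varepsilon_d|\hat\sigma|\Big].\tag{3}$$
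If $K_k$ is empty, we use the single point $\hat\theta_k$.

The band $B^*$ uses (3) if both tests accept, $B_j$ if only test $j$ accepts, and the AIPW intervals if neither accepts.

**Proposition 3.** *Under (C1)–(C4), $B^*$ is honest on $\mathcal P$. For $j=1,2$ and every $\epsilon>0$, the following hold with probability tending to one, uniformly on $\mathcal P_j$:*

*(i) $R_k\le(1+\epsilon)W_{jk}$ for all $k$;*

*(ii) $R_k\le(1+\epsilon)A_{jk}$ for all but $\epsilon d$ values of $k$.*

Proposition 3 requires neither (E) nor a variance-ratio threshold. Near any reference law, the same band attains both lower bounds of Proposition 1 under both models.

## 5 Consequences and comparisons

**Corollary 1.** *Under (C1)–(C4), the following hold in each subgroup.*

*(i) If $V\le(8-4\sqrt2)V_j$, then $W_j=\sqrt{V_j}$. If $V\le3V_j$, then $A_j=\sqrt{V_j}$. When $\tau_{3-j}=0$, these conditions are also necessary.*

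*(ii) If $\tau_j>0$, then $W_j<\sqrt V$.*

*(iii) At a reference law, $\max(W_1^2,W_2^2)=\max(V_1,V_2)=V-\min(\tau_1,\tau_2)$.*

**Non-ancillarity.** At a reference law,
$$\tau_1=\frac{E_k\{(1-\pi)(m_1-m_0-\theta_k)^2\mid T=1\}}{q_k},\qquad 
\tau_2=\frac1{q_k}E_k\Big\{\frac{\pi}{1-\pi}\operatorname{var}(Y\mid T=0,X)\,\Big|\,T=1\Big\}.$$
Here $\tau_2>0$ by (C4), and $\tau_1>0$ exactly when the treatment effect varies with the covariates within the subgroup. By part (iii), the worst-case length improves on AIPW exactly when knowing the propensity score would lower the efficiency bound.

**Three thresholds.** Suppose that effects are constant within subgroups, so that $\tau_1=0$, and that $V/V_2$ is common to all subgroups. Near a reference law, the following thresholds are sharp.

| Goal for an honest band under the OR model | Threshold for $V/V_2$ |
|---|---|
| Report the oracle band itself | $2$ |
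| Match the oracle length in every subgroup | $8-4\sqrt2\approx2.34$ |
| Match the oracle length in almost every subgroup | $3$ |

The first condition is easy to interpret. At a reference law with equal conditional variances in the two arms, it holds whenever the propensity score is bounded by a constant below $1/2$. At the other extreme, $W_2/\sqrt V\to1/2$ as $V/V_2\to\infty$. When the oracle is far more precise than AIPW, the best honest band thus has half the AIPW length.

**Related methods.** Rothenhäusler (2020) selects among causal estimators using an unbiased benchmark, and shows that the excess average squared error vanishes as the dimension grows. His intervals are justified at a fixed law and dimension. Our results concern simultaneous coverage, uniformly over laws.

The use of tests to build adaptive confidence sets is established in nonparametric statistics (Robins & van der Vaart 2006; Hoffmann & Nickl 2011), where adaptation of rates in the supremum norm is severely limited (Low 1997; Genovese & Wasserman 2008). Here the rate is fixed and adaptation concerns the constant. The calculation of $H$ resembles the modulus of continuity in Donoho (1994), with radii supplied by Ingster's boundary. The detection boundary and its attainment by higher criticism are not new; Lemmas 2 and 3 adapt them to our setting.

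## 6 Conclusion

Under (C1)–(C4), doubly robust simultaneous intervals for subgroup ATTs can attain the lengths in (1), and near reference laws these lengths cannot be uniformly reduced. Over a substantial range of variances, double robustness costs nothing to first order.

The results are asymptotic, and their error terms decrease only as powers of $\log d$. We have not studied finite-sample performance, and practical use would require calibrating the tolerances in (2) and (3). Overlapping subgroups and working models of growing dimension are not covered.

---

# Supplementary Material

## I Technical details

### I.1 Preparation

To prove uniform statements, we take an arbitrary sequence of laws in the relevant class and pass to subsequences as needed. Stochastic remainders are uniform in $k$. Write
$$\delta=\lambda^4d^{-1/2},\qquad \mu_{jk}=\sqrt{n_k}\,E_k\xi_j/s_{jk}.$$

We use the following consequence of Zaitsev (1987, Theorem 1.1) and the Strassen–Dudley theorem. Let $S$ be a sum of independent centered vectors in $\mathbb R^3$, each of norm at most $B$. For each $t>0$, it can be coupled with a centered normal vector $G$ of the same covariance so that
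$$P(|S-G|>t)\le c_1\exp(-c_2t/B),\tag{S1}$$
where $c_1,c_2>0$ are absolute constants.

**Lemma 1.** *There are centered normal vectors $(G_k,N_{1k},N_{2k})$, independent across $k$ and having the covariance of $(\varphi,\xi_1/s_1,\xi_2/s_2)$, such that:*

*(a) the errors of $\hat V,\hat s_j,\hat\sigma_j,\hat\rho_j$, for $j=1,2$, are $O_p(\lambda d^{-1/2})$;*

*(b) $\sqrt{n_k}(\hat\theta_k-\theta_k)=G_k+o_p(\delta)$;*

*(c) if $\max_k|\rho_{jk}|\le2\lambda^2d^{-1/2}$, then $U_{jk}=\mu_{jk}\{1+O_p(\lambda d^{-1/2})\}+N_{jk}+o_p(\delta)$.*

*Parts (b) and (c) also hold with the corresponding centered, normalized sample sums in place of the normal variables.*

**Proof.** The equations for $\hat\eta$ are gradients of concave functions. By (C2)–(C3), their expectations are uniformly strongly concave near $\eta^*$, so $\hat\eta-\eta^*=O_p(n^{-1/2})$.

All functions involved are bounded and locally Lipschitz in their parameters. Replacing $\hat\eta$ by $\eta^*$ therefore changes $\sqrt{n_k}$ times a subgroup average by $O_p(d^{-1/2})$. By Hoeffding's inequality, subgroup averages deviate from their means by $O_p(\lambda n_k^{-1/2})$, and $n_k^{-1/2}=O(d^{-1/2})$ by (C1). This proves (a). It also gives the sample-sum form of (b), with error $O_p(\lambda^2d^{-1/2})$.

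For (c), one further error arises, from estimating $E_k(\Delta\mid T=1)$ in $\xi_1$. Its contribution to $U_1$ is
$$O_p(\lambda)\,|\tilde E_k(T-\hat\pi)|=O_p(\lambda^3d^{-1/2}).$$
Finally, apply (S1) separately in each subgroup, with $B=O(d^{-1/2})$ and $t$ a large multiple of $\lambda^2d^{-1/2}$, and take a union bound. $\Box$

Define
$$D_s(\mu)=\bar\Phi(s-\mu)+\bar\Phi(s+\mu)-2\bar\Phi(s).$$
For $s>0$, this function is even, nonnegative and increasing in $|\mu|$. Call $P$ *$j$-compatible* if
$$\max_k|\rho_{jk}|\le2\lambda^2d^{-1/2},\qquad\max_k|\mu_{jk}|\le\lambda+\sqrt\lambda,\tag{S2}$$
and
$$\sum_kD_{s+\delta}(\mu_{jk})\le\lambda^7\big[1+\{d\bar\Phi(s)\}^{1/2}\big],\qquad s=1,\ldots,\lceil\lambda\rceil.\tag{S3}$$
Every law in $\mathcal P_j$ is $j$-compatible.

**Lemma 2.** *(a) Under $\mathcal P_j$, test $j$ accepts with probability tending to one.*

*(b) Under laws in $\mathcal P$ that are not $j$-compatible, it accepts with probability tending to zero.*

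*(c) For $j$-compatible laws, $\sum_k\mu_{jk}^2\le d^{1/2+o(1)}$. Moreover, uniformly for $\lambda^{-1/4}\le x\le1$,*
$$\#\{k:|\mu_{jk}|\ge x\lambda\}\le d^{\,r(x)^2+O(1/\lambda)}.\tag{S4}$$

**Proof.** Drop the index $j$ and put $a_s=d\bar\Phi(s)$. For $1\le s\le\lceil\lambda\rceil$, we have $\bar\Phi(s\pm\delta)=\bar\Phi(s)\{1+O(\lambda\delta)\}$. Since $a_s\le d$, this gives
$$d\bar\Phi(s\pm\delta)=a_s+O(\lambda^5\sqrt{a_s}).\tag{S5}$$

(a) The two maximum conditions follow from Lemma 1 and $d\bar\Phi(\lambda-\delta)\to0$. With probability tending to one, each count in (2) is at most $\#\{k:|N_k|>s-\delta\}$, whose variance is $O(a_s)$. By (S5) and Chebyshev's inequality, the latter count exceeds the bound in (2) with probability $O(\lambda^{-12})$. Sum over $s$.

(b) If the first condition in (S2) fails, rejection follows from Lemma 1(a). If it holds and the second fails, apply Lemma 1(c) to one offending subgroup to get $|U_k|>\lambda$ with probability tending to one.

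Otherwise (S3) fails for some $s$. Let $M$ be its left side. With probability tending to one, the count in (2) is at least $\#\{k:|\mu_k+N_k|>s+\delta\}$. This variable has mean $2d\bar\Phi(s+\delta)+M$ and variance at most $2a_s+M$. By (S5), acceptance requires it to fall at least $M/2$ below its mean. That event has probability at most $4(2a_s+M)/M^2\to0$.

(c) The function $D_{1+\delta}(\mu)$ is at least a constant multiple of $\min(\mu^2,1)$. Thus (S2) and the case $s=1$ of (S3) give the first claim.

For the second, take $y=\min(2x,1)$ and $s=\lceil y\lambda\rceil$. Since $x\lambda\to\infty$,
$$D_{s+\delta}(x\lambda)\ge\tfrac12\bar\Phi(s+\delta-x\lambda)\ge d^{-(y-x)^2-O(1/\lambda)}.$$
The right side of (S3) is at most $2\lambda^7d^{(1-y^2)/2}$. Now use $(1-y^2)/2+(y-x)^2=r(x)^2$. $\Box$

### I.2 Proof of Proposition 1

**Local perturbations.** At a reference law, (E) gives $\varphi=\sigma^\top e$, where $e_j=\xi_j/s_j$ for $j=1,2$ and
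$$e_0=\frac{T(Y-m_1)+\pi(m_1-m_0-\theta_k)}{q_k\sigma_0}.$$
By (C4), $\sigma_0$ is bounded away from zero. The components of $e$ are centered, orthonormal and uniformly bounded. Changing signs, we may take $\sigma_j\ge0$.

For $v$ in a fixed bounded set, with $v_1v_2=0$, define
$$dP_k^v=(1+\lambda n_k^{-1/2}v^\top e)\,dP_k^\circ.$$
If $v_1=0$, the conditional mean of this factor given $(T,X)$ does not depend on $T$, so $\pi$ is unchanged. If $v_2=0$, the factor does not depend on $Y$ when $T=0$, so $m_0$ is unchanged. The quantities in (C2)–(C4) change by $o(1)$. Hence any collection of such perturbations with $v_j=0$ in every subgroup lies in $\mathcal N\cap\mathcal P_j$ for large $n$.

By double robustness, the change in $\theta_k$ equals $q_kE^v_k\varphi/E^v_kT$. Therefore
$$\sqrt{n_k}\{\theta_k(P^v)-\theta_k(P^\circ)\}/\lambda=\sigma^\top v+o(1).\tag{S6}$$

Let $L_v$ be the likelihood ratio for the whole subgroup, and let $S=\sqrt{n_k}\tilde E_ke/\lambda$. Let $F$ be the event that $\tilde E_kee^\top$ is within $n_k^{-1/4}$ of the identity. Under $P^\circ$, its complement has probability smaller than any power of $d$. On $F$, Taylor expansion gives
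$$L_v=d^{\,|S|^2-|S-v|^2+o(1)}.\tag{S7}$$

**Priors.** Let $\iota_0,\iota_1,\iota_2$ be the coordinate vectors. Independently in each subgroup of a set $\mathcal K$, take
$$v=Iy+Jx\iota_j,$$
and take $v=0$ in the other subgroups. Here $y$ is a fixed vector and $I$ is uniform on $\{-1,0,1\}$. Independently, $J=\pm1$ with probability $p/2$ each, and $J=0$ otherwise. Let $Q_1$ be the resulting law of the data, and let $Q_0$ be the law with $J\equiv0$.

**Lemma 3.** *Let $y$ be a multiple of $\iota_0$, let $0<x<1$, and let $p=d^{a^2-1}$ with $0<a<r(x)$. Then $\|Q_1-Q_0\|_{\rm TV}\to0$.*

**Proof.** Condition on all the variables $I$. In one subgroup, let $L_\pm$ be the likelihood ratio of $J=\pm1$ to $J=0$, and let $L$ be their average. Each factor of $L_\pm$ has the form $1+\zeta$, with
$$E\zeta=0,\qquad |\zeta|=O(\lambda n_k^{-1/2}),\qquad E\zeta^2=\{1+o(1)\}\lambda^2x^2/n_k.$$
Taylor expansion and convexity give $EL^t\le d^{\,t(t-1)x^2+o(1)}$ for fixed $t\in[1,2]$.

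For $z\ge-1$, we have $(\sqrt{1+z}-1)^2\le|z|^t$. Apply this with $z=p(L-1)$ and sum over subgroups. The squared Hellinger distance is at most
$$dp^t(1+EL^t)\le d^{\,1+t(a^2-1)+t(t-1)x^2+o(1)}.$$
With $t=\min(2,1/x)$, the exponent is $t\{a^2-r(x)^2\}+o(1)$, whose limit is negative. $\Box$

We use three types of design, each with a distinguished pair $(v^+,v^-)$ of support points.

* **Type 1:** $p=0$, $y_j=0$, $|y|<1$, and $v^\pm=\pm y$.
* **Type 2:** the setting of Lemma 3, with $v^\pm=\pm(y+x\iota_j)$ and $|v^+|<a$.
* **Type 3:** the setting of Lemma 3, with $v^+=y+x\iota_j$, $v^-=0$ and $|v^+|<1+a$.

In every case $Q_1$ is a mixture over $\mathcal N$, $Q_0$ is a mixture over $\mathcal N\cap\mathcal P_j$, and $\|Q_1-Q_0\|_{\rm TV}\to0$.

Call $\sigma^\top(v^+-v^-)/2$ the *value* of a design. Type 1 values approach $\sqrt{V_j}$. Type 2 allows $2x^2+y_0^2<1/2$, so its values approach $(\tau_0/2+\tau_j/4)^{1/2}$.

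For Type 3, suppose that $\kappa=\tau_j/\tau_0>0$, put $\ell=\sqrt{\kappa+2}$, and take
$$(x,y_0)=\begin{cases}(\sqrt\kappa,\ \ell+2)/(\sqrt2\,\ell),&\kappa\le2,\\ (1-1/\kappa,\ 2/\sqrt\kappa),&\kappa>2.\end{cases}$$
Then $r(x)$ equals $1/\ell$ or $1/\kappa$, respectively. In both cases,
$$x^2+y_0^2=\{1+r(x)\}^2,\qquad \sigma_jx+\sigma_0y_0=2H(\tau_0,\tau_j).$$
Reducing $y_0$ slightly shows that Type 3 values approach $H(\tau_0,\tau_j)$. If $\kappa=0$, then $W_j=\sqrt{V_j}$ and Type 3 is not needed.

The vectors $\sigma$ lie in a compact set on which $W_j$ and $A_j$ are continuous and positive. Finitely many designs of Types 1 and 3 therefore suffice to give each subgroup a value above $(1-\epsilon/2)W_j$. Likewise, finitely many of Types 1 and 2 suffice for $(1-\epsilon/2)A_j$.

For either claim, we may thus fix one design, along a subsequence, and a set $\mathcal K$ of at least $b_0d$ subgroups on which it has the required value. The constant $b_0>0$ does not depend on the subsequence. Call an interval *short* if $R_k$ is at most $1-\epsilon$ times the bound in question. By (S6), for large $n$ a short interval in $\mathcal K$ cannot contain the targets at both $v^+$ and $v^-$.

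**Posterior coverage.** Under $Q_1$, the subgroup parameters are independent given the data. Let $\omega_k$ be the smaller of the posterior probabilities of $v^+$ and $v^-$. Then
$$Q_1(\text{all intervals cover}\mid\text{data})\le\exp\Big(-\sum_{k\in\mathcal K:\ I_k\text{ short}}\omega_k\Big).\tag{S8}$$

Consider Types 1 and 2. For large $n$, a subgroup has $v=0$ with probability at least $1/4$. Hence, with probability tending to one, $F\cap\{|S|\le\lambda^{-1/2}\}$ occurs in at least a fifth of $\mathcal K$.

On that event, (S7) shows that every likelihood ratio is at most $d^{o(1)}$, while $L_{v^\pm}=d^{-|v^+|^2+o(1)}$. The strict inequality defining the design then gives $\omega_k\ge d^{-1+h}$ for a fixed $h>0$. If fewer than $|\mathcal K|/10$ intervals fail to be short, the sum in (S8) is at least $b_0d^h/10\to\infty$.

For Type 3, choose $z$ with $|z|<1$ and $|z-v^+|<a$. By (S1), for each fixed $h'>0$,
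$$P^\circ(F,\ |S-z|<h')\ge d^{-|z|^2-o(1)}.$$
Together with (S7), this gives
$$E_{Q_1}\omega_k\ge\tfrac16E_{P^\circ}\min(1,pL_{v^+})\ge d^{-O(h')-o(1)}\min\big(d^{-|z|^2},\ d^{\,a^2-1-|z-v^+|^2}\big).$$
For small $h'$, this is at least $d^{-1+h}$ for a fixed $h>0$. The $\omega_k$ are independent and bounded by one, so $\sum_{k\in\mathcal K}\omega_k\to\infty$ in probability. If all intervals are short, the bound (S8) tends to zero.

In every case, the $Q_1$-probability that the band covers while the event in the proposition fails tends to zero, with $b=b_0/10$. By honesty, that event has $Q_1$-probability at least $1-\alpha-o(1)$. The same holds under $Q_0$, and hence under some law in $\mathcal N\cap\mathcal P_j$. $\Box$

### I.3 Proof of Proposition 2

(i) The first claim is Lemma 2(a). By Lemma 1, the AIPW intervals with critical value $\lambda$ fail with probability at most $2d\bar\Phi(\lambda-\delta)+o(1)\to0$. By Lemma 2(b), it remains to show that $B_j$ fails with probability at most $\alpha+o(1)$ under $j$-compatible laws satisfying the variance condition.

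For such laws, Lemma 1 gives
$$\sqrt{n_k}(\hat\theta_{jk}-\theta_k)/\hat V_{jk}^{1/2}=Z_k-\sigma_{jk}\mu_{jk}/V_{jk}^{1/2}+o_p(\delta),$$
where the $Z_k$ are independent standard normal variables. The variance condition gives $|\sigma_{jk}|/V_{jk}^{1/2}\le\vartheta$, where $\vartheta=\sqrt{1-\epsilon}$.

Put $c'=c-\delta$. Since $\bar\Phi(c')/\bar\Phi(c)\to1$, the failure probability is at most
$$\alpha+o(1)+\sum_kD_{c'}(\vartheta\mu_{jk}).\tag{S9}$$
Under model $j$ all the $\mu_{jk}$ vanish, so the same calculation shows that $B_j$ is honest on $\mathcal P_j$ without the variance condition.

The function $D_{c'}$ and its derivative vanish at zero, and its second derivative is at most $d^{-9/16+o(1)}$ on $[-\lambda/4,\lambda/4]$. By Lemma 2(c), subgroups with $|\mu_{jk}|\le\lambda/4$ contribute at most $d^{1/2-9/16+o(1)}\to0$ to (S9).

By (S2), the remaining values of $|\mu_{jk}|/\lambda$ are covered by finitely many intervals $[x,x+h]$ with $1/4\le x\le1$. Choose $h$ so small that $\vartheta(x+h)<x$ throughout. By (S4) and $r(x)\le1-x$, each interval contributes at most
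$$d^{\,(1-x)^2-\{1-\vartheta(x+h)\}^2+o(1)}\to0.$$

(ii) Use Lemma 3 with $y=0$, with $\mathcal K$ the given set of subgroups, and with $x<1$ such that $x^2(1+\epsilon)>1$. Perturbations along $e_j$ alone, and (S6) for them, do not require (E).

Here $Q_0=P^\circ$. By Lemma 3, the band equals $B_j$ with $Q_1$-probability tending to one. For the same reason, the following approximations, with all population quantities taken at $P^\circ$, remain valid under $Q_1$:
$$\sqrt{n_k}\{\hat\theta_{jk}-\theta_k(P^\circ)\}=\sqrt{n_k}\tilde E_k(\varphi-\sigma_je_j)+o_p(1),\qquad \hat V_{jk}=V_{jk}+o_p(1).$$

Since $p|\mathcal K|\to\infty$, some subgroup has $J\ne0$ with probability tending to one. Consider the first such subgroup. The function $\varphi-\sigma_je_j$ is orthogonal to $e_j$, so it still has mean zero there. The right side of the first approximation is therefore $O_p(1)$.

By (S6), however, the standardized target has moved by $\lambda x\sqrt{\tau_j}+o(\lambda)$. This exceeds $c\sqrt{V_j}$ by a positive multiple of $\lambda$. Hence the $Q_1$-coverage tends to zero, and $Q_1$ is a mixture over $\mathcal N$. $\Box$

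### I.4 Proof of Proposition 3

**Coverage.** Under $\mathcal P_j$, with probability tending to one $B^*$ is either $B_j$ or the recentered band. Since $B_j$ is honest on $\mathcal P_j$, it suffices to show that the recentered band is both used and fails with vanishing probability. By Lemma 2(b), we may assume that $P$ is both 1-compatible and 2-compatible.

By (C4) and the bound on $\rho_2$ in (S2), $\tau_0$ is then bounded away from zero. Put $N_0=(G-\sigma_1N_1-\sigma_2N_2)/\sigma_0$. The normal vector $N=(N_0,N_1,N_2)^\top$ has covariance $I+O(\lambda^2d^{-1/2})$.

Let $v=(-N_0,\mu_1,\mu_2)^\top/\lambda$. Then $v_1v_2=0$, and Lemma 1 gives
$$u_k=v+N/\lambda+o_p(\delta),\qquad 
\frac{\sqrt{n_k}(\theta_k-\hat\theta_k)+\hat\sigma_1U_1+\hat\sigma_2U_2}{\lambda}=\sigma^\top v+o_p(\delta).\tag{S10}$$

Let $h=\lambda^{-1/4}$. Obtain $v'$ from $v$ by truncating $v_1,v_2$ to $[-1,1]$ and rounding them toward zero to multiples of $h$. By (S2), $|v-v'|\le2h$. The value $x(v')$ is nonrandom. By (S4), at most $d^{\,r(x)^2+O(1/\lambda)}$ subgroups have $x(v')=x$, and this is trivially true for $x=0$.

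A normal tail bound now gives
$$P\big[|N_k|/\lambda>r\{x(v_k')\}+h\text{ for some }k\big]\le(1+1/h)\,d^{-h^2+O(1/\lambda)}\to0.$$
Since $h=o(\varepsilon_d)$, with probability tending to one $v'_k\in K_k$ for every $k$. Moreover, the second quantity in (S10) differs from $\hat\sigma^\top v'$ by $O_p(h)=o_p(\varepsilon_d)$. All the intervals (3) therefore cover.

**Length of every interval.** We again need only consider laws compatible with both models, so that $\hat\tau_0>0$ with probability tending to one. The following calculation is deterministic, and we omit hats. By symmetry, take $j=1$ and $\sigma_1,\sigma_2\ge0$.

Any $v,v'\in K_k$ satisfy
$$|v-v'|\le r\{x(v)\}+r\{x(v')\}+2\varepsilon_d.$$
We claim that
$$\sigma^\top(v-v')\le2W_1+2\varepsilon_d|\sigma|.\tag{S11}$$
If $v_1=v_1'=0$, this follows from Cauchy–Schwarz, because $V_1=\tau_0+\tau_2$ and $r\le1$.

Otherwise, let $\kappa=\tau_1/\tau_0$ and $\ell=\sqrt{\kappa+2}$. Take $w=(\sigma_0,w_1,0)^\top$, where
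$$w_1=\begin{cases}\sigma_1/(\ell+2),&\kappa\le2,\\ (\tau_1-\tau_0)/(2\sigma_1),&\kappa>2.\end{cases}$$
Put $\nu=|w|$, $g=\sigma_1-w_1$, $M=\{(g^2+\nu^2)/2\}^{1/2}$ and $H=H(\tau_0,\tau_1)$. For $\kappa\le2$, direct calculation gives
$$\nu=\frac{\sqrt2\,\sigma_0(\ell+1)}{\ell+2},\qquad g=\nu\sqrt{\kappa/2},\qquad M=\frac{\nu\ell}2.$$
For $\kappa>2$, it gives $g=\nu=M=H$. In both cases,
$$0\le g\le\nu\le|\sigma|,\qquad M\le\nu,\qquad M+\nu=2H.$$

Writing $\sigma=(\sigma-w)+w$ yields
$$\sigma^\top(v-v')\le\Gamma(v)+\Gamma(v')+2\varepsilon_d\nu,\qquad \Gamma(v)=g|v_1|+\sigma_2|v_2|+\nu r\{x(v)\}.$$
If $v_1=0$, then $\Gamma(v)\le\max(\nu,\sigma_2)$, since $r(x)\le1-x$. If $0<|v_1|\le1/2$, then $\Gamma(v)\le M$ by Cauchy–Schwarz. If $|v_1|>1/2$, then $\Gamma(v)\le(g+\nu)/2\le M$.

At least one of $v_1,v_1'$ is nonzero, and $M\le H$. Consequently,
$$\Gamma(v)+\Gamma(v')\le M+\max(\nu,\sigma_2)\le2\max(H,\sigma_2)\le2W_1,$$
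which proves (S11). The recentered intervals thus have $R_k\le\hat W_{jk}+2\varepsilon_d|\hat\sigma|$ for both $j$.

**Length of almost every interval.** When both tests accept, (2) with $s=\lfloor\varepsilon_d\lambda/2\rfloor$ shows that $|u_k|\le\varepsilon_d$ for all but $o(d)$ subgroups. In these subgroups, every $v\in K_k$ satisfies $|v|\le r\{x(v)\}+2\varepsilon_d$.

If $v_j=0$, then $|\sigma^\top v|\le\sqrt{V_j}(1+2\varepsilon_d)$. If $v_j\ne0$, then $x=|v_j|\le1/2+\varepsilon_d$. Since
$$r(x)^2=1/2-x^2+2(x-1/2)_+^2,$$
we obtain $2v_j^2+v_0^2\le1/2+O(\varepsilon_d)$. By Cauchy–Schwarz,
$$|\sigma^\top v|\le(\tau_0/2+\tau_j/4)^{1/2}+O(\varepsilon_d|\sigma|).$$
Hence $R_k\le\hat A_{jk}+O(\varepsilon_d|\hat\sigma|)$ in these subgroups.

If $B_j$ is used instead, then $R_k=(c/\lambda)\hat V_{jk}^{1/2}$, and $\sqrt{V_j}\le\min(W_j,A_j)$. Finally, $W_j$ and $A_j$ are uniformly continuous in $(V,\sigma_1,\sigma_2)$ on bounded sets, and are bounded away from zero by (C4). Lemma 1(a) gives (i) and (ii). $\Box$

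### I.5 Proof of Corollary 1

The function $H$ is increasing in its first argument. Also $\tau_0\le V_j$, with equality if $\tau_{3-j}=0$. Solving $H(V_j,\tau_j)\le\sqrt{V_j}$ gives $\tau_j\le(7-4\sqrt2)V_j$, and solving $V_j/2+\tau_j/4\le V_j$ gives $\tau_j\le2V_j$. This proves (i).

Both formulas for $H$ give $H(\tau_0,\tau_j)^2\le\tfrac34(\tau_0+\tau_j)$. Since $\tau_0+\tau_j\le V$, part (ii) follows. At a reference law, $\tau_0+\tau_j=V_{3-j}$, which gives (iii). $\Box$
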